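# A short proof of strong convergence for a self-adaptive two-step inertial–viscosity algorithm for monotone inclusion problems

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 47J25, 65K15

**Keywords:** Inclusion problem; Tseng's method; Viscosity approximation; Inertial method; Strong convergence

**Abstract.** We give a short proof of the strong convergence theorem of Suantai, Chuasuk, Cholamjiak, Tan and Peeyada for a two-step inertial–viscosity version of Tseng's method. The setting is theirs: a solvable inclusion in a real Hilbert space, governed by the sum of a monotone Lipschitz mapping and a maximal monotone mapping. The viscosity weights tend to zero and have divergent sum, and the inertial terms are of smaller order than the weights. The proof rests on one inequality for the unsquared distance to the limit. It needs no preliminary bound on the iterates, no case distinction on the monotonicity of the error, and none of the sequence lemmas of Xu, Maingé or Saejung and Yotkaew.

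## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space. Given $X:\mathbb H\to\mathbb H$ and $Y:\mathbb H\to2^{\mathbb H}$, we consider the problem

$$
\text{find } \hat t\in\mathbb H \text{ such that } 0\in(X+Y)\hat t. \tag{1.1}
$$

We suppose that $X$ is monotone and Lipschitz continuous, that $Y$ is maximal monotone, and that the set $\Psi$ of solutions is not empty.

Tseng [1] added a correction to the forward–backward step. From a point $w_r$, his step computes

$$
z_r=(I+\vartheta_rY)^{-1}(w_r-\vartheta_rXw_r),\qquad y_r=z_r-\vartheta_r(Xz_r-Xw_r). \tag{1.2}
$$

For suitable step sizes, iterating (1.2) gives weak convergence to a solution.

Gibali and Thong [2] obtained strong convergence by combining (1.2) with an adaptive step size and Moudafi's viscosity method [3]. Kaewyong and Sitthithakerngkiet [4] added one inertial term. Recently, Suantai et al. [5] allowed the step sizes to increase and used (1.2) with

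$$
w_r=t_r+\alpha_r(t_r-t_{r-1})+\beta_r(t_{r-1}-t_{r-2}),\qquad t_{r+1}=\delta_rf(y_r)+(1-\delta_r)y_r,
$$

where $f$ is an $\eta$-contraction. Their main result [5, Theorem 3.6] states that, under the parameter conditions recalled in Section 3, $\{t_r\}$ converges strongly to the point $q=P_\Psi f(q)$.

The proof in [5] first shows that the iterates are bounded. It then derives two recursions for $\|t_r-q\|^2$ and treats two cases, using lemmas of Xu [6] and Maingé [7]. The shortest direct argument we know for methods of this kind replaces the two cases by a lemma of Saejung and Yotkaew [8]. Tan and Qin [9, Theorem 3.1] follow this route for a closely related method for variational inequalities. It still needs the boundedness step and both recursions, and the case analysis moves into the quoted lemma. Another approach is reduction to a general theorem on strongly quasinonexpansive mappings (see [10,11]), which leaves the convergence argument to that theorem.

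We replace all of these steps by one estimate. If $0<\gamma<(1-\eta)R$ and $\delta_r\to0$, then, with the step sizes of [5],

$$
\|t_{r+1}-q\|\le\max\{R,\ \|w_r-q\|-\gamma\delta_r\}\quad\text{for all large } r. \tag{1.3}
$$

This holds for any points $w_r$, bounded or not, because an index at which it fails supplies its own bound. Since the distances are not squared, inertia costs one triangle inequality. The theorem then follows from $\|w_r-t_r\|=o(\delta_r)$ and $\sum_r\delta_r=\infty$.

Several ingredients are known. The estimate for (1.2) is Tseng's, and we derive it in the manner of Solodov and Svaiter [12]. Convergence of step sizes of this type is due to Liu and Yang [13]. The idea of examining only the indices at which descent fails goes back to [7,8]; see [14, Lemma 3.1] for a recent variant. Proving descent outside a small ball is a classical device for methods with diminishing steps; compare [15]. Our contribution is the estimate (1.3), its direct proof, and the resulting shorter route to the theorem.

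Section 2 collects the background. Section 3 states the algorithm and proves the theorem. Section 4 applies (1.3) to larger perturbations, and Section 5 concludes.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence.

**Definition 2.1.** A mapping $A:\mathbb H\to2^{\mathbb H}$ is *monotone* if $\langle v-v',x-x'\rangle\ge0$ whenever $v\in Ax$ and $v'\in Ax'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. An *$\eta$-contraction* is a self-map of $\mathbb H$ with Lipschitz constant $\eta\in[0,1)$.

We use four textbook facts. The first three are already needed to define the algorithm and its limit.

- If $Y$ is maximal monotone and $\vartheta>0$, then $J^Y_\vartheta=(I+\vartheta Y)^{-1}$ is single-valued and defined on all of $\mathbb H$ (Minty [16]).
- The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $\langle x-P_Cx,p-P_Cx\rangle\le0$ for all $x\in\mathbb H$ and $p\in C$.
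- A contraction of $\mathbb H$ has exactly one fixed point.
- A bounded sequence in $\mathbb H$ has a weakly convergent subsequence.

The next lemma is usually deduced from the maximal monotonicity of $X+Y$ [17]. One forward–backward step proves it directly.

**Lemma 2.2.** *Let $X:\mathbb H\to\mathbb H$ be monotone and $L$-Lipschitz, with $L>0$, and let $Y$ be maximal monotone. Then $p\in\Psi$ if and only if*

$$
\langle v,x-p\rangle\ge0\quad\text{whenever } v\in(X+Y)x. \tag{2.1}
$$

**Proof.** If $p\in\Psi$, then (2.1) holds because $X+Y$ is monotone. Conversely, assume (2.1) and put $x=J^Y_{1/(2L)}\big(p-\frac1{2L}Xp\big)$. Then $v=2L(p-x)+Xx-Xp$ belongs to $(X+Y)x$, so

$$
0\le\langle v,x-p\rangle\le-L\|x-p\|^2.
$$

Hence $x=p$ and $v=0$, that is, $p\in\Psi$. □

In particular, $\Psi$ is closed and convex. If it is nonempty and $f$ is a contraction, then $P_\Psi f$ has a unique fixed point $q$, and

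$$
\langle f(q)-q,\,p-q\rangle\le0\quad\text{for all } p\in\Psi. \tag{2.2}
$$

## 3. Main results

We first recall the hypotheses and the algorithm of [5].

**Assumption 3.1.** The mapping $X:\mathbb H\to\mathbb H$ is monotone and $L$-Lipschitz, $Y$ is maximal monotone, $\Psi\ne\emptyset$, and $f$ is an $\eta$-contraction.

**Assumption 3.2.** The sequences $\{\delta_r\}\subset(0,1)$, $\{\rho_r\}\subset[1,\infty)$ and $\{\sigma_r\},\{\varepsilon_r\},\{\varpi_r\}\subset[0,\infty)$ satisfy:

(i) $\delta_r\to0$, $\sum_r\delta_r=\infty$, $\rho_r\to1$ and $\sum_r\sigma_r<\infty$;

(ii) $\varepsilon_r/\delta_r\to0$ and $\varpi_r/\delta_r\to0$.

---

**Algorithm 1** ([5]). A quotient with denominator zero is read as $+\infty$.

**Initialization.** Take $\alpha,\beta,\vartheta_1>0$, $\epsilon\in(0,1)$ and $t_{-1},t_0,t_1\in\mathbb H$. For $r=1,2,\dots$ perform the following steps.

**Step 1.** With $\alpha_r=\min\Big\{\dfrac{\varepsilon_r}{\|t_r-t_{r-1}\|},\alpha\Big\}$ and $\beta_r=\min\Big\{\dfrac{\varpi_r}{\|t_{r-1}-t_{r-2}\|},\beta\Big\}$, set

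$$
w_r=t_r+\alpha_r(t_r-t_{r-1})+\beta_r(t_{r-1}-t_{r-2}). \tag{3.1}
$$

**Step 2.** Set

$$
\begin{aligned}
z_r&=J^Y_{\vartheta_r}(w_r-\vartheta_rXw_r),\\
y_r&=z_r-\vartheta_r(Xz_r-Xw_r),\\
t_{r+1}&=\delta_rf(y_r)+(1-\delta_r)y_r.
\end{aligned}\tag{3.2}
$$

**Step 3.** Set

$$
\vartheta_{r+1}=\min\Big\{\frac{\epsilon\rho_r\|w_r-z_r\|}{\|Xw_r-Xz_r\|},\ \vartheta_r+\sigma_r\Big\}. \tag{3.3}
$$

---

**Remark 3.3.** In [5] the range of $\varepsilon_r$ and $\varpi_r$ is printed as $[1,\infty)$. This is a misprint, since it is incompatible with (ii). We allow all nonnegative values, which covers the choices made in the experiments of [5].

From now on $q=P_\Psi f(q)$ and $\mu=1-\eta>0$. In the next two lemmas $\{w_r\}$ is an **arbitrary** sequence in $\mathbb H$, and $z_r,y_r,t_{r+1},\vartheta_{r+1}$ are computed from it by (3.2) and (3.3). The first lemma records the known properties of Tseng's step.

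**Lemma 3.4.** *Let Assumptions 3.1 and 3.2(i) hold, and fix $\lambda\in(\epsilon,1)$. Then $\{\vartheta_r\}$ has a positive limit,*

$$
v_r:=\frac{w_r-y_r}{\vartheta_r}\in(X+Y)z_r, \tag{3.4}
$$

*and, for all large $r$,*

$$
\|y_r-z_r\|\le\lambda\|w_r-z_r\|,\qquad (1-\lambda^2)\|w_r-z_r\|^2\le\|w_r-q\|^2-\|y_r-q\|^2. \tag{3.5}
$$

**Proof.** The quotient in (3.3) is at least $\epsilon/L$, so $\vartheta_r\ge\min\{\vartheta_1,\epsilon/L\}$ for all $r$. Also, $\vartheta_r+\sum_{k\ge r}\sigma_k$ is nonincreasing. Hence $\{\vartheta_r\}$ has a positive limit. By (3.3),

$$
\|y_r-z_r\|=\vartheta_r\|Xw_r-Xz_r\|\le\frac{\epsilon\rho_r\vartheta_r}{\vartheta_{r+1}}\|w_r-z_r\|.
$$

The coefficient tends to $\epsilon<\lambda$, which gives the first inequality in (3.5).

The definition of $z_r$ says that $(w_r-z_r)/\vartheta_r-Xw_r\in Yz_r$. Adding $Xz_r$ gives (3.4). Finally, expanding both squares about $z_r$, we get

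$$
\|w_r-q\|^2-\|y_r-q\|^2=\|w_r-z_r\|^2-\|y_r-z_r\|^2+2\vartheta_r\langle v_r,z_r-q\rangle.
$$

The last term is nonnegative by monotonicity, since $0\in(X+Y)q$. So the second inequality in (3.5) follows from the first. □

The second lemma is the main step.

**Lemma 3.5.** *Let Assumptions 3.1 and 3.2(i) hold, and let $0<\gamma<\mu R$. Then, for all large $r$,*

$$
\|t_{r+1}-q\|\le\max\{R,\ \|w_r-q\|-\gamma\delta_r\}. \tag{3.6}
$$

**Proof.** Suppose that (3.6) fails on an infinite set $K$ of indices. We may assume that (3.5) holds on $K$. In what follows $r\in K$, and all limits are taken along $K$.

Put $u=f(q)-q$. Since $\|t_{r+1}-q\|>R$, the unit vector $e_r=(t_{r+1}-q)/\|t_{r+1}-q\|$ is defined. Take the inner product of $e_r$ with

$$
t_{r+1}-q=(1-\delta_r)(y_r-q)+\delta_r\big(f(y_r)-f(q)\big)+\delta_ru.
$$

Together with the failure of (3.6), this gives

$$
\|w_r-q\|-\gamma\delta_r<\|t_{r+1}-q\|\le(1-\mu\delta_r)\|y_r-q\|+\delta_r\langle u,e_r\rangle,
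$$

and therefore

$$
\frac{\|w_r-q\|-\|y_r-q\|}{\delta_r}+\mu\|y_r-q\|<\gamma+\langle u,e_r\rangle. \tag{3.7}
$$

Both terms on the left are nonnegative, the first by (3.5), and the right side is at most $\gamma+\|u\|$. Hence $\{y_r\}_{r\in K}$ is bounded and $\|w_r-q\|-\|y_r-q\|\to0$. It follows that $\|w_r-q\|^2-\|y_r-q\|^2\to0$. Lemma 3.4 and (3.2) now give

$$
w_r-z_r\to0,\qquad y_r-z_r\to0,\qquad v_r\to0,\qquad t_{r+1}-y_r=\delta_r\big(f(y_r)-y_r\big)\to0.
$$

After passing to an infinite subset of $K$, the sequences $y_r$, $z_r$ and $t_{r+1}$ thus have a common weak limit $p$. If $v\in(X+Y)x$, then $\langle v-v_r,x-z_r\rangle\ge0$ by (3.4), and in the limit $\langle v,x-p\rangle\ge0$. So $p\in\Psi$ by Lemma 2.2, and (2.2) yields

$$
\langle u,t_{r+1}-q\rangle\to\langle u,p-q\rangle\le0.
$$

Because $\|t_{r+1}-q\|>R$ and $t_{r+1}-y_r\to0$, we obtain $\limsup\langle u,e_r\rangle\le0$ and $\liminf\|y_r-q\|\ge R$. Then (3.7) gives $\mu R\le\gamma$, a contradiction. □

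**Theorem 3.6** ([5, Theorem 3.6]). *Under Assumptions 3.1 and 3.2, the sequence $\{t_r\}$ of Algorithm 1 converges strongly to the unique $q\in\Psi$ with $q=P_\Psi f(q)$.*

**Proof.** Fix $R>0$ and put $\gamma=\mu R/2$. By Step 1 and Assumption 3.2(ii), for all large $r$ we have

$$
\|w_r-t_r\|\le\varepsilon_r+\varpi_r\le\tfrac\gamma2\delta_r.
$$

Lemma 3.5 and the triangle inequality therefore give an $N$ such that

$$
\|t_{r+1}-q\|\le\max\Big\{R,\ \|t_r-q\|-\frac\gamma2\delta_r\Big\}\quad\text{for } r\ge N. \tag{3.8}
$$

By induction,

$$
\|t_{r+1}-q\|\le\max\Big\{R,\ \|t_N-q\|-\frac\gamma2\sum_{k=N}^r\delta_k\Big\}\quad\text{for } r\ge N.
$$

Since $\sum_k\delta_k=\infty$, the right side equals $R$ for all large $r$. As $R>0$ was arbitrary, $t_r\to q$. □

**Remark 3.7.** Table 1 compares this proof with the two direct arguments described in the introduction. All three use convergence of the step sizes, Tseng's estimate, and the identification of a weak limit as a solution. The table lists what each needs beyond that.

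**Table 1.** Remaining steps of the three arguments.

| | Suantai et al. [5] | Route via [8], as in [9] | This paper |
|---|---|---|---|
| Boundedness of the iterates | separate induction | separate induction | not needed in advance |
| Estimates of the viscosity step | three | three | one, namely (3.7) |
| Treatment of inertia | one norm estimate, two squared estimates | one norm estimate, two squared estimates | one norm estimate |
| Auxiliary bounding constants | six | five | none |
| Final step | two cases, lemmas of Xu and Maingé | Saejung–Yotkaew lemma | iterating (3.8) |

## 4. Application

Lemma 3.5 does not use the form (3.1) of $w_r$. It therefore also controls perturbations of the same order as the viscosity weights.

**Corollary 4.1.** *Let Assumptions 3.1 and 3.2(i) hold. Replace Step 1 of Algorithm 1 by any choice of $w_r$ for which $\ell:=\limsup_{r\to\infty}\|w_r-t_r\|/\delta_r$ is finite. Then*

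$$
\limsup_{r\to\infty}\|t_r-q\|\le\frac{\ell}{1-\eta}.
$$

**Proof.** Let $R>\ell/\mu$ and choose $\ell<\ell'<\gamma<\mu R$. For large $r$ we have $\|w_r-t_r\|\le\ell'\delta_r$, so Lemma 3.5 gives (3.8) with $\gamma-\ell'$ in place of $\gamma/2$. The same induction shows that $\|t_r-q\|\le R$ for all large $r$. □

The case $\ell=0$ gives strong convergence with any number of inertial terms whose sum is $o(\delta_r)$. For general $w_r$, the constant in Corollary 4.1 cannot be improved.

**Example 4.2.** Let $\mathbb H=\mathbb R$, $X=Y=0$ and $f(x)=\eta x$, so that $q=0$. Given $\ell\ge0$, take $t_1=\ell/\mu$ and $w_r=t_r/(1-\mu\delta_r)$. Then $y_r=z_r=w_r$ and $t_{r+1}=(1-\mu\delta_r)w_r=t_r$. Thus $|t_r-q|=\ell/(1-\eta)$ for every $r\ge1$, while $|w_r-t_r|/\delta_r=\ell/(1-\mu\delta_r)\to\ell$.

## 5. Conclusions

We have proved the strong convergence theorem of [5] under its original hypotheses, with the misprint in Remark 3.3 corrected, using only four textbook facts. At the indices where descent fails, inequality (3.7) bounds the iterates, forces the residual to vanish, and gives the final contradiction. Earlier proofs use a separate estimate for each of these three tasks. Like the proof in [5], ours uses weak compactness and gives no rate of convergence.

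## References

[1] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2) (2000) 431–446.

[2] A. Gibali, D.V. Thong, Tseng type methods for solving inclusion problems and its applications, Calcolo 55 (4) (2018) 49.

[3] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

[4] N. Kaewyong, K. Sitthithakerngkiet, Modified Tseng's method with inertial viscosity type for solving inclusion problems and its application to image restoration problems, Mathematics 9 (10) (2021) 1104.

[5] S. Suantai, P. Chuasuk, W. Cholamjiak, B. Tan, P. Peeyada, A self-adaptive two-step inertial–viscosity algorithm for monotone inclusion problems with applications to medical image restoration and multi-class classification, J. Comput. Appl. Math. 491 (2027) 118047.

[6] H.K. Xu, Iterative algorithms for nonlinear operators, J. Lond. Math. Soc. 66 (1) (2002) 240–256.

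[7] P.E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008) 899–912.

[8] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012) 742–750.

[9] B. Tan, X. Qin, Strong convergence of an inertial Tseng's extragradient algorithm for pseudomonotone variational inequalities with applications to optimal control problems, arXiv:2007.11761, 2020.

[10] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl. 2014 (2014) 17.

[11] K. Aoyama, Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space, arXiv:1709.08901, 2017.

[12] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999) 323–345.

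[13] H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl. 77 (2) (2020) 491–508.

[14] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, 2026.

[15] M. Fukushima, A relaxed projection method for variational inequalities, Math. Program. 35 (1986) 58–70.

[16] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[17] H. Brezis, Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert, North-Holland, 1973.
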